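# The memory of equivariant means on irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of a sample an equivariant mean has to remember. A mean is here a weakly continuous function of a compactly supported probability measure. Its memory is the least number of real coordinates of a continuous summary from which it can be updated. On an irreducible symmetric space of noncompact type, an equivariant mean either remembers every sample entirely or depends on finitely many moments. Its memory exceeds the dimension by at least one, with equality only for the extrinsic mean on the determinant-one surface of a symmetric cone.

On these surfaces, we then find the memory needed to approximate the Fréchet mean within $\varepsilon$, for data in a fixed ball. For real or complex matrices of fixed size $r$, it is of order $\log(1/\varepsilon)^{2r-2}$, although the dimension is quadratic in $r$. For complex matrices, requiring equivariance raises the exponent by exactly one. For real matrices, it leaves the exponent unchanged when $r$ is even and raises it by one when $r$ is odd. In this last case the bounds match up to a power of $\log\log(1/\varepsilon)$. The exponents are obtained for every irreducible symmetric cone of rank at least two.

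**Keywords:** Symmetric cone; Fréchet mean; log-extrinsic mean; equivariance; one-pass computation; spherical function

## 1 Introduction

A mean on a homogeneous space is expected to commute with the group, and also to be cheap. The Fréchet mean meets the first demand, but its usual solvers return to all the data at each iteration. The log-Euclidean mean of Arsigny et al. (2006) can be accumulated in one pass, but is not equivariant. Chevallier and Nielsen (2024) met both demands on an irreducible symmetric cone $\mathcal C$ of rank $r$. Their log-extrinsic mean takes the geometric mean of the determinants, and on the surface $\mathcal S=\{\det=1\}$ it uses the extrinsic mean

$$E(x_1,\dots,x_n)=\frac{\sum_i x_i}{\det(\sum_i x_i)^{1/r}}.\tag{1}$$

For Lorentz cones this is the center of mass of Galperin (1993). It only needs to remember a running sum. It agrees with the Fréchet mean under symmetry assumptions, but not in general.

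This construction raises two questions. Which equivariant means can forget part of the data? And how much must be remembered to come within $\varepsilon$ of the Fréchet mean, with or without equivariance?

In this paper we answer both, for weakly continuous means and continuous summaries. If an equivariant mean can exchange a single pair of different samples, then it depends on finitely many moments, and (1) is the smallest instance. For data in a fixed ball of $\mathcal S$, the memory needed for accuracy $\varepsilon$ grows as a power of $\log(1/\varepsilon)$, with the following exponents.

| Space $\mathcal S$ | Dimension | Arbitrary means | Equivariant means |
|---|---|---|---|
| Real matrices, $r$ even | $r(r+1)/2-1$ | $2r-2$ | $2r-2$ |
| Real matrices, $r$ odd | $r(r+1)/2-1$ | $2r-2$ | $2r-1$ (†) |
| Complex matrices | $r^2-1$ | $2r-2$ | $2r-1$ |
| Quaternionic matrices | $2r^2-r-1$ | $4r-4$ | $4r-3$ |
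| Octonionic matrices, $r=3$ | $26$ | $16$ | $17$ |
| Hyperbolic space, $n$ even | $n$ | $n$ | $n$ |
| Hyperbolic space, $n\ge3$ odd | $n$ | $n-1$ | $n$ |

Upper and lower bounds match up to constants, except at (†), where they differ by a power of $\log\log(1/\varepsilon)$.

Standard polynomial approximation gives the dimension as exponent, and we know of no earlier lower bound in this regime. Inductive means store a single point, but they depend on the order of the data, and one pass does not give arbitrary accuracy, see Sturm (2003); Brunel and Serres (2025). The classification is in the spirit of the characterization of quasi-arithmetic means by Kolmogorov (1930). Equivariant embeddings are a classical source of means and of exponential families, see Bhattacharya and Patrangenaru (2003); Tojo and Yoshino (2018). Here the embedding is a conclusion.

Section 2 defines the memory of a mean and reduces it to a linear object.

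In section 3, we describe the equivariant means which forget something, and those of smallest memory.

In section 4, we state the approximation results summarized in the table.

Section 5 lists open problems. The longer proofs are gathered in the appendix.

## 2 Means and their memory

Let $X=G/K$ be an irreducible Riemannian symmetric space of noncompact type, where $G$ is the identity component of the isometry group and $K$ fixes a point $o$. The stabilizer $K_x$ of a point $x$ is connected, acts irreducibly on $T_xX$, and fixes no other point.

The main example is $X=\mathcal S$, with $r\ge2$. Then $G$ acts linearly on the Jordan algebra $V\supset\mathcal C$, the point $o$ is the unit, and we normalize $d(o,x)^2=\operatorname{tr}\log^2x$. Put $\pi(x)=x/\det(x)^{1/r}$. On $\mathcal C$, the log-extrinsic and Fréchet means both have the form $e^{\frac1r\int\log\det\,d\mu}M(\pi_*\mu)$, with $M$ a mean on $\mathcal S$. One extra number accounts for the determinant, so we work on $\mathcal S$.

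**Definition 1.** A *mean* is a map $M$ from compactly supported probability measures on $X$ to $X$, weakly continuous on the measures supported in each compact set. It is *equivariant* if $M(g_*\mu)=gM(\mu)$ for all $g\in G$.

We apply $M$ to samples through their empirical measures, and to nonzero positive measures by normalizing them. An equivariant mean satisfies $M(\delta_x)=x$. Examples are $E(\mu)=\pi(\int x\,d\mu)$ and the Fréchet mean $F(\mu)$, which minimizes $\mathcal F_\mu(p)=\int d(p,x)^2d\mu(x)$.

**Definition 2.** Two samples $\mathbf x,\mathbf x'\in X^n$ are *interchangeable* if $M(\mathbf x,\mathbf y)=M(\mathbf x',\mathbf y)$ for every further sample $\mathbf y$. The *memory* of $M$ is the least $N$ such that, for every $n$, there is a continuous map $s_n:X^n\to\mathbb R^N$ whose fibers consist of interchangeable samples. It is infinite if there is no such $N$.

A one-pass algorithm for $M$, with a counter and $N$ continuously updated real registers, provides such maps. Information is counted in a similar way in Abelson (1980).

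For compactly supported positive measures of equal mass, write $\mu\sim\nu$ if $M(\lambda+\mu)=M(\lambda+\nu)$ for all nonzero compactly supported positive $\lambda$. Let $\mathcal N=\{\mu-\nu:\mu\sim\nu\}$. The norm $\|\cdot\|$ on measures is the total variation.

**Lemma 1.** *Let $M$ be a mean.*

1. *$\mathcal N$ is a vector space, and $\mu\sim\nu$ if and only if $\mu-\nu\in\mathcal N$. The elements of $\mathcal N$ supported in a given compact set form a weak-∗ closed subspace.*
2. *Two samples are interchangeable if and only if $\sum\delta_{x_i}-\sum\delta_{x'_i}\in\mathcal N$.*
3. *If $M$ has memory at most $N$, then $\mathcal N$ meets nontrivially every $(N+1)$-dimensional space of finitely supported measures of mass zero.*

*Proof.* The equivalence relation $\sim$ is preserved by sums, by positive scalings, and by weak limits with supports in a fixed compact set. If $\mu+\eta\sim\nu+\eta$, replacing one copy at a time gives $j\mu+\eta\sim j\nu+\eta$. Dividing by $j\to\infty$ gives $\mu\sim\nu$. Hence $\sim$ depends only on the difference, and $\mathcal N$ is linear. Extracting limits of positive and negative parts shows that $\mathcal N$ is closed under bounded weak-∗ limits on a compact set. The Krein–Šmulian theorem completes item 1.

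If $\mu,\nu$ are the counting measures of interchangeable samples, then $M(\lambda+j\mu)=M(\lambda+j\nu)$ for all counting measures $\lambda$. The measures $\lambda/j$ are dense, which gives item 2.

In item 3, let $z_1,\dots,z_J$ support the given space, and choose a path $c$ with $c(j)=z_j$. For a probability $\mu$ on these points, let $Q_\mu:(0,1)\to\{1,\dots,J\}$ be its quantile function. Let $\mathbf x_n(\mu)$ be the sample with points $c\big(n\int_{(i-1)/n}^{i/n}Q_\mu\big)$. It is continuous in $\mu$, and its empirical measure is within $O(J/n)$ of $\mu$. Apply the Borsuk–Ulam theorem to $\sigma\mapsto s_n(\mathbf x_n(\sigma^+))$ on the sphere $\|\sigma\|=2$. It gives $\sigma_n$ such that $\mathbf x_n(\sigma_n^+)$ and $\mathbf x_n(\sigma_n^-)$ are interchangeable. Any limit point of $(\sigma_n)$ lies in $\mathcal N$. □

This use of the Borsuk–Ulam theorem comes from DeVore et al. (1989). A related reduction of streaming algorithms to linear summaries appears in Li et al. (2014).

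## 3 Equivariant means with finite memory

### 3.1 All or finitely many moments

**Theorem 1.** *Let $M$ be an equivariant mean on $X$. Suppose that $\mathcal N$ contains a nonzero finitely supported measure. This holds if $M$ has finite memory, or if two samples which are not permutations of each other are interchangeable.*

*Then $\mathcal N$ is the annihilator of a finite-dimensional $G$-invariant space $W$ of continuous functions containing the constants. Consequently $M(\mu)$ depends only on the moments $\int f\,d\mu$, $f\in W$, and its memory is $\dim W-1$.*

The proof is in appendix 6.2. It shows that a finite mean value equation on $X$ has a finite-dimensional space of solutions. Euclidean equations of this kind are studied in Friedman and Littman (1962); Kiss and Laczkovich (2024). On $\mathcal S$, the elements of $W$ are polynomials.

**Corollary 1.** *Suppose that an equivariant mean agrees with $F$ for the measures supported on some nontrivial geodesic segment. Then interchangeable samples are permutations of each other. An exact continuous summary of $n$ points therefore needs $n\dim X$ coordinates.*

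*Proof.* Otherwise theorem 1 applies. Along the segment, with arc length $t$, the elements of $W$ are combinations of real exponentials $e^{\alpha t}$, since transvections act diagonalizably on $W$. Hence some measure $\sigma$ on the segment annihilates $W$ but not $t$. Then $\sigma^+$ and $\sigma^-$ have the same image under $M$ and different Fréchet means, a contradiction. The last assertion is invariance of domain. □

Chevallier and Nielsen observe that their mean violates the first axiom of Ando et al. (2004), which prescribes the geometric mean for commuting matrices. By the corollary, so does every equivariant mean on $\mathcal S$ which forgets anything.

### 3.2 A characterization of extrinsic means

**Theorem 2.** *Every equivariant mean $M$ on $X$ has memory at least $\dim X+1$. Equality holds if and only if there are an irreducible symmetric cone and a homothety from $X$ onto its surface $\mathcal S$ which carries $M$ to $E$. On a given surface $\mathcal S$, the only such means are $E$ and its conjugate by the inversion $x\mapsto x^{-1}$.*

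The proof is in appendix 6.3. Chevallier and Nielsen ask whether another section of the cone could replace $\mathcal S$ in (1). Theorem 2 treats all constructions with the same memory, whether or not they come from a section, and it recovers the cone itself.

## 4 Approximating the Fréchet mean

Let $a$ be the Peirce constant of $\mathcal C$. It equals $1,2,4,8$ for real, complex, quaternionic and octonionic matrices. For hyperbolic space of dimension $n$, we have $r=2$ and $a=n-1$. Put

$$\gamma=\begin{cases}a(r-1)&\text{if $a$ is even,}\\ a(2r-3)+1&\text{if $a$ is odd.}\end{cases}$$

Fix a closed ball $B\subset\mathcal S$ with center $o$ and radius $R>0$. The *error* of a mean is the supremum of $d(M(\mu),F(\mu))$ over the probabilities supported in $B$. Let $N(\varepsilon)$ be the least memory of a mean with error at most $\varepsilon$, and $N_G(\varepsilon)$ the least memory of an equivariant one.

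From now on, $\varepsilon$ is small and $\ell=\log(1/\varepsilon)$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\mathcal C$ and $R$.

### 4.1 Arbitrary means

**Theorem 3.** *For every irreducible symmetric cone of rank $r\ge2$, we have $N(\varepsilon)\asymp\ell^{\gamma}$.*

The proof is in appendix 6.5. The squared distance satisfies differential equations which reduce it to $\gamma$ effective variables. The lower bound also covers algorithms which depend on the order of the data. It holds for any continuous summaries $s_n:B^n\to\mathbb R^N$, $n\ge1$, such that $s_n(\mathbf x)$ and $\mathbf y$ determine $F(\mathbf x,\mathbf y)$ within $\varepsilon$ for all samples in $B$.

### 4.2 The cost of equivariance

**Theorem 4.** *Let $\mathcal C$ be an irreducible symmetric cone of rank $r\ge2$.*

1. *If $a$ is even, then $N_G(\varepsilon)\asymp\ell^{\gamma+1}$.*
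2. *If $a$ is odd and $r$ is even, then $N_G(\varepsilon)\asymp\ell^{\gamma}$.*
3. *If $a$ and $r$ are odd, then $c\,(\ell/\log\ell)^{\gamma+1}\le N_G(\varepsilon)\le C\ell^{\gamma+1}$.*

The proof is in appendix 6.6. By theorem 1, an equivariant mean must store whole representations of $G$. For real matrices, the spherical expansion of the squared distance involves a line of spectral parameters. This line meets infinitely many finite-dimensional representations exactly when $r$ is even, which is the source of the parity.

## 5 Discussion and open problems

Among means of finite memory, the extrinsic mean is the cheapest equivariant choice. At high accuracy on a fixed ball, equivariance costs at most one logarithmic factor. These results concern storage, and we make no claim on the running time of the approximating means.

Several questions remain. We do not know whether the factor $\log\ell$ in theorem 4 can be removed. We have not tracked the dependence of the constants on $r$ and $R$. Theorems 1 and 2 hold on all irreducible symmetric spaces of noncompact type, and it would be interesting to find the exponents there too. Finally, definition 1 excludes means which change when the whole sample is duplicated. A version of theorem 1 for them would need another argument.

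## 6 Appendix

### 6.1 Polynomials and spherical functions on symmetric cones

The following facts are in Faraut and Korányi (1994), chapters VII, XI, XII and XIV, and Helgason (1984), chapters II, IV and V. We use $\langle x,y\rangle=\operatorname{tr}(xy)$ and define $q(\partial)$ by $q(\partial)e^{\langle\xi,x\rangle}=q(\xi)e^{\langle\xi,x\rangle}$. Let $\Delta_i$ be the principal minors and $y_i=\Delta_i/\Delta_{i-1}$.

**Polynomials.** The polynomials on $V$ are the direct sum of irreducible spaces $\mathcal P_m$, indexed by partitions $m_1\ge\dots\ge m_r\ge0$. The space $\mathcal P_m$ is spanned by the translates of $\prod y_i^{m_i}$ and has degree $|m|=\sum m_i$. Its dimension is

$$d_m\asymp\prod_{i<j}(1+m_i-m_j)^a.\tag{2}$$

If $m_r=0$, then $\det(\partial)\mathcal P_m=0$. By the Cartan–Helgason theorem, every finite-dimensional invariant space of continuous functions on $\mathcal S$ is a direct sum of restrictions of spaces $\mathcal P_m$ with $m_r=0$.

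Let $\varphi_m\in\mathcal P_m$ be $K$-invariant with $\varphi_m(o)=1$, and let $(s)_m=\prod_i(s-(i-1)a/2)_{m_i}$, a product of rising factorials. Then

$$q(-\partial)\det(x)^{-s}=(s)_m\det(x)^{-s}q(x^{-1}),\qquad q\in\mathcal P_m,\tag{3}$$

$$\det(o-x)^{-s}=\sum_m\frac{(s)_m\,d_m}{(\dim V/r)_m}\varphi_m(x)\quad\text{near }0.\tag{4}$$

**Riesz measures.** Put $b=1$ if $a$ is even and $b=2$ if $a$ is odd. Then $k=ab/2$ is a positive integer. The elements of $V_{\mathbb C}$ of rank at most $b$ form an irreducible variety of dimension

$$b+ab(b-1)/2+ab(r-b)=\gamma+1.$$

Let $\Xi\subset\overline{\mathcal C}$ be the $\gamma$-dimensional manifold of elements of rank $b$ and trace one. It carries a $K$-invariant probability $\omega$, with smooth positive density, such that

$$\det(x)^{-k}=\frac1{\Gamma(rk)}\int_\Xi\int_0^\infty e^{-t\langle\xi,x\rangle}t^{rk-1}dt\,d\omega=\int_\Xi\langle\xi,x\rangle^{-rk}d\omega.\tag{5}$$

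**Spherical functions.** The function

$$\Phi_z(x)=\int_K\prod_iy_i(\kappa x)^{z_i+(i-1)a/2}d\kappa$$

is symmetric in $z\in\mathbb C^r$. On $\mathcal S$ it depends only on the differences of the $z_i$. We have $\varphi_m=\Phi_z$ for $z_i=m_i-(i-1)a/2$. When $a=1$, $d_m$ is a constant multiple of $\prod_{i<j}(z_i-z_j)$.

Taking eigenvalues on $\Phi_z$ identifies invariant differential operators on $\mathcal C$ with symmetric polynomials in $z$. It identifies those on $\mathcal S$ with the symmetric polynomials depending only on differences.

More generally, an *invariant operator* on $\mathcal S$ is given by $Af(go)=\langle\alpha,f\circ g\rangle$, where $\alpha$ is a compactly supported $K$-invariant distribution. These operators commute, and they act by scalars on each $\mathcal P_m$ and each $\Phi_z$. When $\alpha$ is a measure, put $\|A\|=\|\alpha\|$. Let $A_h$ correspond to a smooth radial probability density, obtained by rescaling a fixed bump to radius $h$. For a fixed invariant differential operator $P$ of order $i$, we have $\|PA_h\|=O(h^{-i})$.

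### 6.2 Proof of theorem 1

Let $U$ be the enveloping algebra of the Lie algebra $\mathfrak g$ of $G$. The middle step of the next proof is related to the Fernando–Kac theorem, see Fernando (1990).

**Lemma 2.** *Let $\mathfrak k_0,\dots,\mathfrak k_n$ be the Lie algebras of the stabilizers of distinct points. Then the left ideal $J=U\mathfrak k_0+\bigcap_{i=1}^nU\mathfrak k_i$ has finite codimension.*

*Proof.* Put $I_0=U$ and $I_j=\bigcap_{i=1}^jU\mathfrak k_i$. It suffices to show that each module

$$H=(I_{j-1}+U\mathfrak k_0)/(I_j+U\mathfrak k_0)$$

is finite-dimensional. It is finitely generated, because $U$ is Noetherian. It is a subquotient of $U/U\mathfrak k_0$. It is also a quotient of $I_{j-1}/I_j$, which embeds in $U/U\mathfrak k_j$. On $U/U\mathfrak k_i$, the algebra $\mathfrak k_i$ acts by commutators, hence locally finitely. So both $\mathfrak k_0$ and $\mathfrak k_j$ act locally finitely on $H$.

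A finite-dimensional generating subspace $H_0$ defines a filtration $U_lH_0$. The graded module is finitely generated over the symmetric algebra of $\mathfrak g$. The radical $\mathfrak a$ of its annihilator does not depend on $H_0$, see Hotta et al. (2008), appendix D.

For $i=0$ or $j$, we may choose $H_0$ stable under $\mathfrak k_i$. The filtration is then stable too, so $\mathfrak a$ contains $\mathfrak k_i$ and is stable under $\operatorname{ad}\mathfrak k_i$. Thus $\mathfrak a\cap\mathfrak g$ is a $\mathfrak k_0$-submodule which strictly contains $\mathfrak k_0$. By irreducibility it equals $\mathfrak g$. Hence $\mathfrak g$ acts nilpotently on the graded module, which is therefore finite-dimensional. □

Let $\sigma=\sum_{i=0}^nc_i\delta_{x_i}\in\mathcal N$, with distinct $x_i$ and nonzero $c_i$. By equivariance, $\mathcal N$ is $G$-invariant. Let $B_t$ be the closed ball of radius $t$ about $o$. Let $W_t\subset C(B_t)$ be the annihilator of the elements of $\mathcal N$ supported in $B_t$.

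Take $t'\ge t+1+\max_id(x_0,x_i)$ and $f\in W_{t'}$. On the connected open set $\{g:d(gx_0,o)<t+1\}$, the functions $f_i(g)=f(gx_i)$ satisfy $\sum c_if_i=0$. Let $U$ act on distributions by left-invariant differential operators. Then $U\mathfrak k_i$ annihilates $f_i$, so $Jf_0=0$.

Let $(u_\beta)$ represent a basis of $U/J$. Each left-invariant derivative of the vector $(u_\beta f_0)$ is a constant matrix times this vector. The vector is therefore smooth and determined by its value at one point. It follows that $W_{t'}|_{B_t}$ has dimension at most $\dim U/J$.

By lemma 1, the annihilator of $W_{t'}|_{B_t}$ consists exactly of the elements of $\mathcal N$ supported in $B_t$. Being finite-dimensional, $W_{t'}|_{B_t}$ is closed, so it equals $W_t$. Along a sufficiently spaced sequence of radii, the restriction maps are thus onto, and the dimensions are bounded. These maps are eventually bijective. The spaces $W_t$ therefore glue to a finite-dimensional space $W\subset C(X)$, and $W$ and $\mathcal N$ are the annihilators of each other. In particular $W$ is invariant and contains the constants.

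Probabilities with the same moments satisfy $\mu\sim\nu$, and letting $\lambda\to0$ gives $M(\mu)=M(\nu)$. The nonconstant moments form a summary of dimension $\dim W-1$, and item 3 of lemma 1 shows that it is minimal. □

### 6.3 Proof of theorem 2

We may assume that the memory is finite. By theorem 1 and complete reducibility, $W=\mathbb R\oplus W_0$. Let $T:X\to V=W_0^*$ be the evaluation map. It is equivariant, and $\dim V$ is the memory. It is injective because $M(\delta_x)=x$.

Write the Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Choose an inner product on $V$ for which $K$ is orthogonal and $\mathfrak p$ is symmetric. The vector $e=T(o)$ is nonzero and fixed by $K$. The space $\mathfrak pe\simeq\mathfrak p$ is a nontrivial irreducible $K$-module, so it is orthogonal to $e$. Hence $\dim V\ge\dim X+1$.

Suppose that $V=\mathbb Re\oplus\mathfrak pe$. Then $\mathcal C=\mathbb R_{>0}T(X)$ is open, and we show that it is self-dual by a classical argument. For $g,g'\in G$, we have $\langle ge,g'e\rangle=\langle e,\exp(Z)e\rangle>0$ for some $Z\in\mathfrak p$. So $\mathcal C$ lies in its open dual cone $\mathcal C^*$.

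For $Z\ne0$, the function $t\mapsto\langle e,\exp(tZ)e\rangle$ is strictly convex with minimum at $0$. Hence $|T(x)|\to\infty$ at infinity. For $v\in\mathcal C^*$, the function $\langle T(x),v\rangle$ dominates a multiple of $|T(x)|$, so it has a minimum, at a point $go$. There $g^*v\perp\mathfrak pe$, so $g^*v\in\mathbb R_{>0}e$ and $v\in\mathcal C$. Thus $\mathcal C=\mathcal C^*$ is a symmetric cone.

The only proper nonzero $K$-submodules of $V$ are $\mathbb Re$ and $\mathfrak pe$, and neither is stable under $G$. So the cone is irreducible. The simple group $G$ preserves its determinant, and after rescaling $T(X)=\mathcal S$. Invariant metrics on $X$ are proportional, so $T$ is a homothety.

The point $M(\mu)$ is an equivariant function of $\int T\,d\mu$. This vector is a positive multiple of some $T(x)$, hence is fixed by $K_x$. Therefore $M(\mu)=x$, which is the extrinsic mean. Conversely, $E$ has memory at most $\dim\mathcal S+1$.

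Finally, the restricted root system of a surface $\mathcal S$ has type $A_{r-1}$. Diagonalizing in a Jordan frame shows that the highest weight of the ambient module is the first or the last fundamental spherical weight. This weight determines the module, and its $K$-fixed vector is unique up to scale. Up to a linear isomorphism, $T(x)$ is therefore $x$ or $x^{-1}$. □

### 6.4 The squared distance

For $p,x\in\mathcal C$, put

$$D(p,x)=d(\pi p,\pi x)^2+\tfrac1r\log^2\frac{\det x}{\det p},\qquad u(p,x)=d(\pi p,\pi x)^2-d(o,\pi x)^2.$$

Then $D(o,x)=\operatorname{tr}\log^2x$. Differentiation in $\lambda$ shows that $\log^2\lambda=\int_0^\infty\log\frac{(\lambda+t)(1+t\lambda)}{\lambda(1+t)^2}\frac{dt}t$. By invariance,

$$D(p,x)=\int_0^\infty\log\frac{\det(x+tp)\det(tx+p)}{(1+t)^{2r}\det x\det p}\,\frac{dt}t.\tag{6}$$

The determinant does not vanish on the tube $\mathcal C+iV$. So $D$ and $u$ extend holomorphically to it in both variables.

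**Lemma 3.** *There is $c_0\ne0$ such that*

$$\det(\partial_x)^ku(p,x)=c_0\,v(p,x),\qquad v(p,x)=\int_\Xi\langle\xi,x\rangle^{-rk}\log\langle\xi,\pi p\rangle\,d\omega(\xi).$$

*Proof.* We may take $p\in\mathcal S$, so that $u(p,x)=D(p,x)-D(o,x)$. For $m=(k,\dots,k)$, the zero of $(s)_m$ at $s=0$ is simple. Differentiating (3) in $s$ shows that $\det(\partial)^k\log\det$ is a nonzero multiple of $\det^{-k}$. By (6) and the substitution $t\mapsto1/t$, the left side is a nonzero multiple of

$$\int_0^\infty\big(\det(x+tp)^{-k}-\det(x+to)^{-k}\big)\frac{dt}t.$$

Insert (5) and use $\int_0^\infty(e^{-t\lambda}-e^{-t})\,dt/t=-\log\lambda$. □

The next two lemmas pass from kernels to means and back.

**Lemma 4.** *There is a ball $B'$ with the following property. Let $\rho$ be a continuous kernel on $\mathcal S\times\mathcal S$ such that all the $\rho(p,\cdot)$ lie in a finite-dimensional space $W$. Suppose that $|\rho-d^2|\le\eta$ on $B'\times B$, with $\eta>0$. Then some mean has error at most $\sqrt{3\eta}$ and memory at most $\dim W+\dim V$. It is equivariant if $\rho$ is $G$-invariant.*

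*Proof.* Choose $R'$ so that the ball $B_\mu$ with center $E(\mu)$ and radius $R'$ contains $B$ whenever $\mu$ is supported in $B$. Let $B'$ contain all these balls. For any $\mu$, put $f(p)=\int\rho(p,x)\,d\mu(x)$. Define $M(\mu)$ as the Fréchet mean of the density $(\eta+\min_{B_\mu}f-f)_+$ on $B_\mu$. This is continuous in $\mu$, equivariant if $\rho$ is invariant, and depends only on the moments in $W$ and $\int x\,d\mu$.

If $\mu$ is supported in $B$, then $\mathcal F_\mu\le\min\mathcal F_\mu+3\eta$ on the support of the density. The variance inequality of Sturm (2003) states that $d(p,F(\mu))^2\le\mathcal F_\mu(p)-\min\mathcal F_\mu$. So the support lies within $\sqrt{3\eta}$ of $F(\mu)$. Balls are convex, so the same holds for $M(\mu)$. □

Fix a complex polydisc $\mathcal U$ centered at $o$, with closure in the tube. Write $u_\sigma(p)=\int u(p,x)\,d\sigma(x)$.

**Lemma 5.** *There is $\theta>0$ such that, if $M$ has error at most $\varepsilon$ and $\sigma\in\mathcal N$ is supported in $B$, then $\sup_{\mathcal U}|u_\sigma|\le C\varepsilon^\theta\|\sigma\|$.*

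*Proof.* Normalize $\|\sigma\|=2$. For $p\in\mathcal S$ with $d(o,p)\le R/2$, put

$$y=\exp_p\Big(-\tfrac13\int\log_px\,d\sigma^+(x)\Big),\qquad\mu^\pm=\tfrac14(\sigma^\pm+3\delta_y).$$

Then $y\in B$ and $F(\mu^+)=p$. Since $M(\mu^+)=M(\mu^-)$, we have $d(p,F(\mu^-))\le2\varepsilon$. The Hessian of $d^2$ is bounded on $B\times B$, so $|\nabla\mathcal F_{\mu^-}(p)|\le C\varepsilon$. Subtracting $\nabla\mathcal F_{\mu^+}(p)=0$ gives $|\nabla u_\sigma(p)|\le C\varepsilon$.

Now $u_\sigma(o)=0$ and $u_\sigma$ is homogeneous of degree zero. So $|u_\sigma|\le C\varepsilon$ on a real cube about $o$. It is bounded by $C$ on a polydisc larger than $\mathcal U$. The two-constants theorem, applied to one variable at a time, gives the result. □

### 6.5 Proof of theorem 3

**1. Upper bound.** Let $\tau$ exceed all the eigenvalues of the points of $B$. For $x\in B$, the point $\tau o+\zeta(x-\tau o)$ stays in the tube for $\zeta$ in a fixed closed disc of radius larger than one. So the Taylor polynomial of order $L$ of $D(p,\cdot)$ at $\tau o$ has error $O(e^{-cL})$ on $B'\times B$. By lemma 4, with $L\asymp\ell$, it suffices to show that these polynomials span a space of dimension $O(L^\gamma)$.

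Suppose that $b<r$, and let $m$ have $b+1$ parts equal to $k+1$. Then $(s)_m$ has a double zero at $0$. By (3) and (6), $q(\partial_x)D=0$ for all $q\in\mathcal P_m$. This space is spanned by the translates of $\Delta_{b+1}^{k+1}$, so its common zeros are the elements of rank at most $b$. Moreover, for all $b$, the function $D(p,tx)$ is quadratic in $\log t$. Hence $\langle x,\partial_x\rangle^3D=0$.

Let $I$ be the homogeneous ideal generated by $\operatorname{tr}^3$ and, if $b<r$, by $\mathcal P_m$. Consider a linear combination of the $D(p,\cdot)$. By the equations above, the lowest nonzero term of its Taylor series at $\tau o$ is annihilated by $q(\partial)$ for all $q\in I$. Filtering by order of vanishing bounds the required dimension by $\sum_{l\le L}\dim(\mathbb R[V]/I)_l$.

The zero set of $I$ is a proper hyperplane section of an irreducible variety of dimension $\gamma+1$. By Hilbert's theorem, the sum is $O(L^\gamma)$.

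**2. Lower bound.** Let $|q|$ be the sum of the absolute values of the coefficients of $q$. For large $L$, there is a space $\mathcal Q_L$ of homogeneous polynomials of degree $L$, of dimension at least $cL^\gamma$, on which

$$\int q\,d\omega=0,\qquad\int q^2d\omega\ge e^{-CL}|q|^2.$$

Indeed, choose $\gamma$ linear forms which are local coordinates on $\Xi$. Take the polynomials of degree at most $L$ in these forms, and homogenize them with the trace. Expansion in Legendre polynomials on a coordinate cube gives the inequality. The equality removes at most one dimension.

For $q\in\mathcal Q_L$, put $T_qf=\frac1{L!}\,q(-\partial)\det(\partial)^kf(o)$. By lemma 3,

$$T_qu(p,\cdot)=c_0\frac{(rk)_L}{L!}\int q(\xi)\log\langle\xi,p\rangle\,d\omega.$$

Applying $q(-\partial_p)$ at $o$ turns the integral into $-(L-1)!\int q^2d\omega$. Cauchy's estimates then give

$$\sup_{p\in\mathcal U}|T_qu(p,\cdot)|\ge e^{-CL}|q|.\tag{7}$$

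We now replace $T_q$ by a measure. Take a small real cube about $o$ which $\pi$ maps into $B$, and an equispaced grid in it with $AL$ points per side. Applying $T_q$ to the tensor Lagrange interpolant defines a measure on the grid. Let $\sigma_q$ be its image under $\pi$. It is linear in $q$, has mass zero, and satisfies $\|\sigma_q\|\le e^{CAL}|q|$.

If the cube is small enough, Hermite's remainder formula bounds the interpolation error for $u(p,\cdot)$ by $C2^{-AL}$ on a fixed polydisc about $o$, uniformly for $p\in\mathcal U$. Since $u(p,x)=u(p,\pi x)$,

$$|u_{\sigma_q}(p)-T_qu(p,\cdot)|\le e^{CL}2^{-AL}|q|,$$

with $C$ independent of $A$. Fix a large integer $A$. By (7), the map $q\mapsto\sigma_q$ is injective, and $\sup_{\mathcal U}|u_{\sigma_q}|\ge e^{-CL}\|\sigma_q\|$.

If a mean with error at most $\varepsilon$ has memory less than $\dim\mathcal Q_L$, lemma 1 gives a nonzero $\sigma_q\in\mathcal N$. Lemma 5 then gives $e^{-CL}\le C\varepsilon^\theta$. This fails for $L=\lfloor c\ell\rfloor$ with $c$ small, so $N(\varepsilon)\ge c\ell^\gamma$.

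For the more general summaries of section 4.1, run the proof of item 3 of lemma 1 with a path in $B$. It gives a nonzero $\sigma_q$ such that $d(F(\lambda+\sigma_q^+),F(\lambda+\sigma_q^-))\le2\varepsilon$ for all positive $\lambda$ on $B$. This is all that the proof of lemma 5 uses. □

### 6.6 Proof of theorem 4

**1. The general upper bound.** A $K$-invariant function $w$ defines the invariant kernel $\rho(go,x)=w(g^{-1}x)$. By lemma 4, it suffices to approximate $\operatorname{tr}\log^2x$ within $O(e^{-cL})$, on a fixed ball, by a combination of functions $\varphi_m$, and to bound $\sum d_m$.

Approximate $\log^2$ on a compact interval by a polynomial of degree $L$. Differentiating (4) at $s=0$ expresses $\operatorname{tr}x^j$ through the $\varphi_m$ with $|m|=j$ and $m_{b+1}\le k$, where $m_{r+1}=0$. By (2), the total dimension for $j\le L$ is $O(L^{\gamma+1})$. Hence $N_G(\varepsilon)\le C\ell^{\gamma+1}$ for every cone.

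If $r=2$ and $a$ is odd, then $\gamma=\dim\mathcal S$. The polynomials of degree at most $L$ restrict to a space of dimension $O(L^\gamma)$ on $\mathcal S$. As $N_G\ge N$, this proves item 2 in rank two. In the remaining cases with $a$ odd, the cone consists of real matrices.

For the lower bounds, take an equivariant mean with error at most $\varepsilon$ and finite memory $N$. By theorem 1, $\mathcal N$ is the annihilator of $W=\bigoplus_{m\in\Lambda}\mathcal P_m$, where $m_r=0$, $0\in\Lambda$ and $\sum_\Lambda d_m=N+1$. If an invariant operator $A$ annihilates $W$ and is given by a measure supported in $B$, lemma 5 gives

$$\sup_{p\in\mathcal U}\big|\big(Au(p,\cdot)\big)(o)\big|\le C\varepsilon^\theta\|A\|.\tag{8}$$

We write $\mathbb Df=\det(\partial)^k(f\circ\pi)|_{\mathcal S}$, so that $\mathbb Du=c_0v$.

**2. Lower bound for even $a$.** Let $J=\{|m|:m\in\Lambda,\ m\ne0\}$, and let $L$ be its cardinality. Some difference $m_i-m_{i+1}$ is at least $|m|/r^2$, and it enters at least $r-1$ factors of (2). Thus $d_m\ge c|m|^\gamma$, and

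$$N\ge c\sum_{j\in J}j^\gamma\ge cL^{\gamma+1}.$$

It remains to prove that $L\ge c\ell$. Define invariant operators on $\mathcal S$ by

$$P_jf=\frac{\det(\partial)\big(\det^{j/r}\cdot f\circ\pi\big)\big|_{\mathcal S}}{\prod_{i=0}^{r-1}(j/r+ia/2)}.$$

Then $P_j$ annihilates the $\mathcal P_m$ with $|m|=j$ and $m_r=0$, and $P_j1=1$ by (3). By the Leibniz rule, $P_j$ is a combination of fixed invariant operators of orders $i\le r$, with coefficients $O(j^{-i})$. Put

$$h=R/(L+1),\qquad A=\mathbb DA_h\prod_{j\in J}(P_jA_h).$$

This operator annihilates $W$, and its measure is supported in $B$. The elements of $J$ are distinct positive integers, so

$$\|A\|\le CL^{rk}\prod_{j=1}^LC(1+L/j)^r\le e^{CL}.$$

Since $b=1$, the group $K$ is transitive on $\Xi$. By (5), $\int_K\langle\xi,g\kappa x\rangle^{-rk}d\kappa=\langle\xi,go\rangle^{-rk}$ for $x\in\mathcal S$. So invariant operators act on $v(p,\cdot)$ as they act on constants, and $Au(p,\cdot)=c_0v(p,\cdot)$.

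Fix $p\in\mathcal S\cap\mathcal U$ different from $o$. The strict Jensen inequality in (5) gives $v(p,o)>0$. Hence (8) yields $c\le e^{CL}\varepsilon^\theta$, which proves item 1.

**3. Upper bound for real matrices of even size $r\ge4$.** We first express the squared distance through $2\times2$ matrices. For $0\le j\le r-2$, let $x^{(j)}$ be the leading $2\times2$ block of the Schur complement of the leading $j\times j$ block of $x$. For a function $f(Y)$ of a positive $2\times2$ matrix, put

$$I_jf(x)=\int_Kf\big((\kappa x)^{(j)}\big)\,d\kappa.$$

Let $z^{(j)}$ be the list formed by $z_1,z_2$, followed by $0,-\frac12,\dots,-\frac{r-1}2$ with $-\frac j2$ and $-\frac{j+1}2$ omitted. By the definition and symmetry of $\Phi$, the map $I_j$ sends the rank-two function $\Phi_{(z_1+j/2,\,z_2+j/2)}$ to $\Phi_{z^{(j)}}$.

The derivative of (4) at $s=0$ involves the partitions $(m_1,m_2,1^j,0,\dots,0)$. With $z_1=m_1$ and $z_2=m_2-\frac12$, it reads

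$$-\log\det(o-x)=\sum_j\sum_{z_1>z_2}\alpha_j\,\Phi_{z^{(j)}}(x),\qquad\alpha_j=\beta_j\,\Gamma(z_1)\Gamma(z_2)\,\Omega(z^{(j)}).\tag{9}$$

Here $z_1$ is a positive integer and $z_2\in\frac12+\mathbb N$, the value $z_2=-\frac12$ being also allowed when $j=0$. The other factors are

$$\Omega(z)=\frac{\prod_{i<i'}(z_i-z_{i'})}{\prod_i\Gamma(z_i+\frac{r+1}2)},\qquad\beta_{j+1}=-\frac{j+2}2\beta_j,$$

where $\beta_0$ is a nonzero constant.

Write $j=2l+\nu$ with $\nu\in\{0,1\}$, and put $n_i=z_i+l$. Since $r$ is even, the linear factors of $\Omega$ combine with the gamma functions to give

$$\alpha_j=\mathrm{const}\cdot(n_1-n_2)\prod_{i=1}^2q_j(n_i)\frac{\Gamma(n_i+\nu)}{\Gamma(n_i+\frac32)},\qquad q_j(n)=\prod_{i=1}^{l}\big(n-i+\tfrac12\big)\prod_{i=\nu+1}^{r/2-l-1}(n+i).$$

Compare this with the rank-two expansions, given by (4), of

$$F_0(Y)=-\log\det(1-Y),\qquad F_1(Y)=\frac{\sqrt{\det Y}}{\det(1-Y)}.$$

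Up to a constant, the coefficient of $\Phi_{(n_1+\nu/2,\,n_2+\nu/2)}$ in $F_\nu$ is the expression above without the $q_j$. It runs over integers $n_1\ge1-\nu$ and half-integers $n_2$ with $-\frac12\le n_2<n_1$. Let $\mathcal D_j$ be the invariant differential operator in rank two which supplies the constant and the factor $q_j(n_1)q_j(n_2)$.

The polynomial $q_j$ vanishes at $\frac12,\dots,l-\frac12$. So $I_j\mathcal D_jF_\nu$ is the $j$-th sum in (9), plus additional terms with $n_2=-\frac12$ when $j\ge1$.

These additional terms cancel between an odd $j$ and $j+1$. For $j$ they have $z_2=-\frac j2$, and for $j+1$ they have $z_2=-\frac{j+2}2$. In both cases $z_1$ runs over the integers $z_1\ge-\frac{j-1}2$. The lists $z^{(j)}$ and $z^{(j+1)}$ then differ by a transposition, which preserves $\Phi$ and changes the sign of $\Omega$. Also $\beta_j\Gamma(-\frac j2)=\beta_{j+1}\Gamma(-\frac{j+2}2)$. The two coefficients are thus opposite as meromorphic functions of $z_1$. Since $r-2$ is even, all indices $j\ge1$ are paired, and

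$$-\log\det(o-x)=\sum_jI_j\mathcal D_jF_\nu(x).$$

Replace $x$ by $tx$, continue analytically in $t$, and change $t$ to $-t$. For $t>0$ we obtain

$$\log\det(o+tx)=\sum_{j\text{ even}}I_j\mathcal D_j\big[\log\det(1+tY)\big]+\sum_{j\text{ odd}}I_j\mathcal D_j\Big[\frac{t\sqrt{\det Y}}{\det(1+tY)}\Big].$$

Integrate against $dt/t$ over $(0,T)$, using

$$\int_0^T\log(1+t\lambda)\frac{dt}t=\frac12\log^2(T\lambda)+\mathrm{const}-\int_0^{1/T}\log(1+t/\lambda)\frac{dt}t.$$

As $T\to\infty$, each integral is a polynomial in $\log T$, plus a remainder which tends to zero locally uniformly with all its derivatives in $Y$. We compare the constant terms.

An even bracket contributes $\frac12\operatorname{tr}\log^2Y$ plus a constant, that is, $\frac14\log^2\det Y$ plus an analytic radial function of $\pi(Y)$. An odd bracket contributes an analytic radial function of $\pi(Y)$. Invariant differential operators preserve such functions, and they preserve polynomials in $\log\det Y$. Therefore

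$$\operatorname{tr}\log^2x=\sum_{j=0}^{r-2}I_j\Big[f_j(\log\det Y)+h_j\Big(\frac{\operatorname{tr}Y}{2\sqrt{\det Y}}\Big)\Big](x),\tag{10}$$

where the $f_j$ are polynomials and the $h_j$ are real analytic on $[1,\infty)$.

When $x$ lies in a fixed ball, $Y$ stays in a compact set. Approximate $h_j$ within $O(e^{-cL})$ by a polynomial of degree $L$. Its Legendre coefficients are $e^{O(L)}$. The Legendre polynomial of degree $i$, evaluated at $\operatorname{tr}Y/(2\sqrt{\det Y})$, is the rotation average of $(y_1/y_2)^{i/2}$. So inside $I_j$, the two terms of (10) can be replaced by functions of $y_1y_2$ and of $y_1/y_2$ respectively. These functions are holomorphic on the right half-plane, and of size $e^{O(L)}$ on its compact subsets.

Fix any real $s_0$. By Bernstein's approximation theorem, such a function is within $e^{-L}$, on a compact interval of $(0,\infty)$, of a combination of $O(L)$ powers with exponents $s_0,s_0+1,\dots$. We choose the exponents as follows.

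- For $(y_1y_2)^s$, take $s-\frac j2$ a positive integer. Its image under $I_j$ is $\varphi_m$, with $m=(s-\frac j2,s-\frac j2,1^j,0,\dots,0)$.
- For $(y_1/y_2)^s$, take $s\in\frac{j+1}2+\mathbb Z$ with $s\ge r$. Its image is $\Phi_{z^{(j)}}$, with $z_1=s-\frac j2$ and $z_2=-s-\frac{j+1}2$. Move $z_2$ to the end of the list. Because $r$ is even, all consecutive differences then lie in $\frac12+\mathbb N$. On $\mathcal S$ this function is therefore some $\varphi_m$, and only the first and last differences depend on $s$.

In both cases, (2) gives $d_m=O(L^{2r-3})$. There are $O(L)$ terms, so the total dimension is $O(L^{2r-2})$. This proves item 2.

**4. Lower bound for real matrices of odd size.** Here $k=1$. Put $e_2(\xi)=\frac12((\operatorname{tr}\xi)^2-\operatorname{tr}\xi^2)$. For $x\in\mathcal S$, (5) gives

$$e_2(\partial_p)v(p,x)\big|_{p=o}=\mathrm{const}-\Psi(x),\qquad\Psi(x)=\int_\Xi\langle\xi,x\rangle^{-r}e_2(\xi)\,d\omega.\tag{11}$$

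Up to a constant, the measure with Laplace transform $\det^{-1}$ is the image of Lebesgue measure on $r\times2$ matrices under $Z\mapsto ZZ^T$. The polar decomposition of $Z$ gives

$$\Psi(x)=c\int_K\det(Y)^{-r/2}\int\operatorname{tr}(\eta\,\pi(Y))^{-r}(\operatorname{tr}\eta)^{-2}d\eta\,d\kappa.$$

Here $Y$ is the leading $2\times2$ block of $\kappa x$, and $\eta$ runs over the hyperbolic plane of positive $2\times2$ matrices of determinant one.

The inner integral is a multiple of the convolution of the radial functions $\cosh^{-r}$ and $\cosh^{-2}$. For $\nu\ge2$, the Mehler–Fock transform of $\cosh^{-\nu}$ is a positive multiple of $|\Gamma(\frac{\nu-1/2+i\tau}2)|^2$. Inversion yields

$$\Psi=\int_0^\infty\Phi_{z(s)}\,w(\tau)\,d\tau,\qquad z(s)=\Big(s-\frac r2,\,-s-\frac{r+1}2,\,-1,\,-\frac32,\dots,-\frac{r-1}2\Big),\tag{12}$$

where $2s=-\frac12+i\tau$, and $w$ is integrable, continuous and positive on $(0,\infty)$. Complex conjugation permutes the entries of $z(s)$, so $\Phi_{z(s)}$ is real.

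Use the coordinates $t_i=2(z_i-z_{i+1})$. Permutations of $z$ act on them by integer matrices. Partitions correspond to the points whose coordinates are positive odd integers, which we call *weights*. Let $\mathcal L$ be the finite family of lines obtained by permuting the entries of $z(s)$, $s\in\mathbb C$.

These lines contain only finitely many weights. Indeed $s$ must be real, and the symmetry $s\mapsto-\frac12-s$ reduces the question to large positive $s$. After sorting, the first and last differences are $s+1-\frac r2$ and $s+1$. Since $r$ is odd, they cannot both be in $\frac12+\mathbb Z$.

Let $L$ be the least integer above a large constant such that $N\le L^{2r-1}$. We construct an integer polynomial $q(t)$, of degree $O(L)$ and with coefficients $L^{O(L)}$, which vanishes on $\Lambda$ and is not identically zero on any line of $\mathcal L$. It is the product of three factors.

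- The first is $\prod_i\prod_{j=r}^L(t_i-j)$. On a line of $\mathcal L$, each $t_i$ is nonconstant or has absolute value less than $r$, so this factor is not identically zero there.
- The second is a fixed polynomial. It vanishes at the finitely many weights on $\mathcal L$, and at the weights with at most one coordinate $t_i\ge r$. The latter lie on finitely many lines, each containing infinitely many weights and hence not belonging to $\mathcal L$. So a product of rational affine forms will do.
- The remaining weights of $\Lambda$ lie outside $\mathcal L$ and have two coordinates larger than $L$. They satisfy $d_m\ge cL^{2r-3}$, so there are $O(L^2)$ of them, with coordinates $L^{O(1)}$. The third factor, built next, vanishes at these.

Choose an integer linear map to the plane which sends each line of $\mathcal L$ onto a line avoiding the images of the remaining weights. This asks for $O(L^2)$ nonzero quadratic polynomials in its entries not to vanish, so entries of size $O(L^2)$ suffice. Siegel's lemma gives a nonzero integer polynomial in two variables, of degree $O(L)$ and with coefficients $L^{O(L)}$, vanishing at the projected weights. Divide it by the primitive equations of the projected lines as often as possible. It still vanishes at these points. Its coefficients remain integers of size $L^{O(L)}$, by Gauss's lemma and Gelfond's inequality, see Bombieri and Gubler (2006). Its pullback is the third factor.

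Let $Q$ be the product of the images of $q$ under all permutations. It defines an invariant differential operator which annihilates $W$, and in particular the constants. Moreover $Q(z(s))$ is a nonzero integer polynomial in $2s$, of degree $O(L)$, which is real for real $\tau$. Its leading coefficient has modulus at least one, so

$$\int_1^2Q(z(s))^2d\tau\ge e^{-CL}.\tag{13}$$

Fix homogeneous generators of the invariant polynomials. Then $Q^2$ is a polynomial in them of degree at most $n$, for some $n\asymp L$. Its coefficients are $L^{O(L)}$ by Cauchy's estimates, because the unit polydisc is the image of a bounded set under the generators. Put

$$h=R/(2n),\qquad A=\mathbb D\,Q^2A_h^{2n}.$$

Pairing each differential factor with its own $A_h$ gives $\|A\|\le L^{O(L)}$. The eigenvalue $\chi(\tau)$ of $A_h$ on $\Phi_{z(s)}$ is real, and equals $1+O(h)$ on $[1,2]$. Hence $\chi^{2n}\ge c$ there.

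Apply $e_2(\partial_p)$ at $o$ in (8), using Cauchy's estimates. By (11), (12) and (13),

$$e^{-CL}\le\int_0^\infty Q(z(s))^2\chi(\tau)^{2n}w(\tau)\,d\tau\le L^{O(L)}\varepsilon^\theta.$$

Thus $L\log L\ge c\ell$, and $N\ge c(\ell/\log\ell)^{2r-1}$. This proves item 3. □

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2):384–392, 1980.
- T. Ando, C.-K. Li, and R. Mathias. Geometric means. *Linear Algebra and its Applications*, 385:305–334, 2004.
- V. Arsigny, P. Fillard, X. Pennec, and N. Ayache. Log-Euclidean metrics for fast and simple calculus on diffusion tensors. *Magnetic Resonance in Medicine*, 56(2):411–421, 2006.
- R. Bhattacharya and V. Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds. *The Annals of Statistics*, 31(1):1–29, 2003.
- E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
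- V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.
- E. Chevallier and F. Nielsen. Equivariant log-extrinsic means on irreducible symmetric cones. Preprint hal-04642282v2, 2024.
- R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.
- J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.
- S. L. Fernando. Lie algebra modules with finite-dimensional weight spaces, I. *Transactions of the American Mathematical Society*, 322:757–781, 1990.
- A. Friedman and W. Littman. Functions satisfying the mean value property. *Transactions of the American Mathematical Society*, 102:167–180, 1962.
- G. A. Galperin. A concept of the mass center of a system of material points in the constant curvature spaces. *Communications in Mathematical Physics*, 154:63–84, 1993.
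- S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
- R. Hotta, K. Takeuchi, and T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser, 2008.
- G. Kiss and M. Laczkovich. Solutions to the discrete Pompeiu problem and to the finite Steinhaus tiling problem. arXiv:2403.01279, 2024.
- A. N. Kolmogorov. Sur la notion de la moyenne. *Atti della Accademia Nazionale dei Lincei*, 12:388–391, 1930.
- Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Symposium on Theory of Computing*, 2014.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.
- K. Tojo and T. Yoshino. A method to construct exponential families by representation theory. arXiv:1811.01394, 2018.
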